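# Stochastic bandits that ignore arm-dependent delays

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit algorithms for delayed conversions correct for the rewards that are still pending. We ask what happens if no correction is made and pending rewards count as zeros. This was believed to cause linear regret under heavy-tailed, arm-dependent delays. We show that the delays cost UCB and Gaussian Thompson sampling only about what the best arm would lose if its rewards were discounted at rate $(\log T)/T$. For delay tails bounded by $m^{-\alpha}$ with $\alpha<1/2$, the worst-case regret of both algorithms is
$$(1+o(1))\,\Gamma(1-\alpha)\,\big((1-2\alpha)\log T\big)^{\alpha}\,T^{1-\alpha}.$$
This improves the guarantee of `PatientBandits` by a factor $K^\alpha$ and needs no knowledge of $\alpha$. We also determine, with its leading constant, the best trade-off between delayed and undelayed regret among all monotone index policies.

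## 1 Introduction

The simplest way to rank advertisements is to divide the conversions received so far by the number of displays. When conversions are delayed, this ratio is too small. When the delays depend on the arm, it can put the arms in the wrong order.

Manegueu et al. (2020) introduced a bandit model for this situation, with $K$ arms, horizon $T$ and delay tails bounded by $m^{-\alpha}$. Their algorithm `PatientBandits` adds to the UCB index a term that covers the bias. It needs a lower bound on $\alpha$ and, given the true value $\alpha<1/2$, has regret $O((K\log T)^\alpha T^{1-\alpha})$. They state without proof (in their Section 7) that UCB without this term has linear regret.

We ask *what the uncorrected algorithm actually does*. The following picture guides the proofs. Suppose that a prompt arm of mean $y$ is in the lead, and that a better arm has reward $C$ and delay $D$. The better arm is pulled whenever its ratio exceeds $y$, so each of its conversions pays for $1/y$ new pulls. These pulls convert in turn. Its pull count therefore grows like a population, at the rate $\lambda$ that solves the Euler–Lotka equation
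$$\mathbb E\big[Ce^{-\lambda D}\big]=y .$$
Regret accumulates until this exponential growth fills the schedule.

**Contributions.** We prove matching upper and lower bounds that make this picture exact.

- Uncorrected UCB has logarithmic regret for *all* almost surely finite delays. The extra term depends only on the law of the best arm and on the smallest gap (Theorem 1). We also give a problem-independent bound for UCB and Thompson sampling. It is tight for every delay law whose cost is polynomially larger than $\sqrt T$ (Theorem 2).
- When long delays compete with a prompt arm, the exact regret of UCB on a $K$-armed instance is given by a deterministic race between Euler–Lotka rates (Theorem 3).
- Under polynomial tails we find the exact worst-case regret of UCB, of Thompson sampling, and of `PatientBandits` with an input that is too large (Theorem 4). Too little patience costs a logarithmic factor, whereas too much costs a polynomial one.
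- Among *all* monotone index policies with undelayed regret at most $Q$, the optimal worst-case regret is asymptotically $\Gamma(1-\alpha)T^{1-\alpha}\log^\alpha(KT^{1-\alpha}/Q)$. It is attained without knowing $\alpha$ (Theorem 5).

## 2 Bandits with delayed conversions

There are $K\ge2$ arms and $T>K$ rounds. Arm $i$ has an unknown law $P_i$ for a pair $(C,D)\in[0,1]\times\{0,1,2,\dots\}$, made of a reward and a delay. We write $\mathbb E_i$ for integration over a fresh pair drawn from $P_i$, all other quantities being held fixed. Let $\mu_i=\mathbb E_i[C]$, let $\star$ be an optimal arm, and let $\Delta_i=\mu_\star-\mu_i$.

In round $s$ the learner pulls $I_s$, and $(C_s,D_s)$ is drawn from $P_{I_s}$ independently of the past. After round $t$ the learner sees $C_s\mathbf 1\{D_s\le t-s\}$ for all $s\le t$. A pending reward thus looks like a zero. Let $N_i(t)$ be the number of pulls of arm $i$ in rounds $1,\dots,t$, with $N_i(t)=0$ for $t\le0$. The raw conversion rate and the regret are
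$$\hat\mu_i(t)=\frac1{N_i(t)}\sum_{s\le t}\mathbf 1\{I_s=i\}\,C_s\mathbf 1\{D_s\le t-s\},\qquad \overline R_T=\sum_i\Delta_i\,\mathbb E[N_i(T)].$$

The next assumption is that of Manegueu et al. Our theorems need it only in Section 6.

**Assumption 1** (polynomial tails). For every arm $i$ and integer $m\ge1$, $P_i(D>m)\le m^{-\alpha}$.

For a policy $\pi$, let $W_\alpha(\pi)$ be the supremum of $\overline R_T$ over the instances that satisfy Assumption 1. Let $W_\infty(\pi)$ be the supremum over the instances with $D\equiv0$.

Our central quantity is the reward that an arm loses when it is discounted at rate $\lambda\ge0$:
$$\psi_i(\lambda)=\mathbb E_i\big[C(1-e^{-\lambda D})\big],\qquad \psi=\psi_\star .$$
This function is continuous, nondecreasing and concave, and it vanishes at $0$. Hence $\psi(\lambda)/\lambda$ is nonincreasing, and $m\,\psi(L/m)$ is nondecreasing in $m$.

We have $\mathbb E[1-e^{-\lambda D}]=\int_0^\infty\lambda e^{-\lambda u}\,\mathbb P(D>u)\,du$. Under Assumption 1, $\mathbb P(D>u)\le(u-1)^{-\alpha}$ for $u>1$. So, for $\alpha<1$,
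$$\psi(\lambda)\le\Gamma(1-\alpha)\lambda^\alpha+\lambda. \tag{1}$$

**Remark 1.** Our upper bounds allow $C$ and $D$ to be dependent. The lower bounds of Section 6 use independent $C$ and $D$, as in the original model.

## 3 Related work

**Observed delays.** When zeros are reported, the learner can leave pending pulls out of its averages. Joulani et al. (2013) analyze UCB in this form, and Wu and Wager (2022) analyze Thompson sampling. Lancewicki et al. (2021) show that this form of UCB can lose $\Omega(Kd)$ under a fixed delay $d$.

For reward-dependent delays, Lancewicki et al. pay $\log K$ times the delay quantile of level $1-\Delta/4$, where $\Delta$ is the smallest gap. Schlisselberg et al. (2026) give a version in terms of the largest mean delay. Han (2026) fills pending rewards with ones and pays only for the delays of the suboptimal arms. These guarantees all rely on zeros being reported. Han's Lemma 1 is the closest precedent for our Lemma 1: it shows that a large fraction of pending pulls forces geometric growth of the pull count. Our lemma keeps the whole Laplace transform of the delay and has a matching converse.

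**Partially observed delays.** Vernade et al. (2017) assume a known delay law, common to all arms. Gigli and Stella (2024) build a Thompson sampler that accounts for the delays. For arm-dependent laws under Assumption 1, the best guarantees we know of are those of Manegueu et al. (2020), who also prove a lower bound of $T^{1-\alpha}/8$ for all algorithms. Bounds that involve the delays of the best arm were studied in the nonstochastic setting by van der Hoeven and Cesa-Bianchi (2022).

**Pessimistic imputation.** Counting pending outcomes as failures is the "virtual loss" heuristic of parallel tree search (Chaslot et al., 2008). Verma et al. (2022) use a similar imputation in Bayesian optimization, together with confidence bounds enlarged for the delays. The Euler–Lotka equation is classical in renewal theory (see Feller, 1941).

## 4 Index policies on raw conversion rates

All our policies first pull each arm once. In round $t+1>K$ they pull the arm with the largest index $\theta_i(t)$, and ties go to the smallest label.

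**Optimistic indices.** For $c\ge0$ and $\beta\in(0,1]$, the policy $\mathrm{UCB}(c,\beta)$ uses
$$\theta_i(t)=\hat\mu_i(t)+\sqrt{\frac{a_t}{N_i(t)}}+c\,N_i(t)^{-\beta},$$
where $(a_t)$ is any deterministic sequence with $2\log t\le a_t\le10\log T$. We write UCB when $c=0$. This includes UCB1 (Auer et al., 2002). `PatientBandits` with input $\beta\le1/2$ is the case $c=2$, $a_t=2\log(2KT^3)$.

**Thompson sampling.** The policy TS uses $\theta_i(t)=\hat\mu_i(t)+G_{i,t}/\sqrt{N_i(t)}$, where the $G_{i,t}$ are independent standard Gaussians. Up to its initialization, this is the Gaussian sampler of Agrawal and Goyal (2013).

**Bias and growth.** The estimator $\hat\mu_i(t)$ concentrates around
$$\bar\mu_i(t)=\frac{\mathbb E_i[C\,N_i(t-D)]}{N_i(t)} .$$
Its bias is
$$B_i(t)=\mu_i-\bar\mu_i(t)=\mathbb E_i\Big[C\Big(1-\frac{N_i(t-D)}{N_i(t)}\Big)\Big]\le\mathbb E_i\Big[C\Big(1\wedge\frac D{N_i(t)}\Big)\Big]\le2\psi_i\Big(\frac1{N_i(t)}\Big), \tag{2}$$
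where we used $1\wedge u\le2(1-e^{-u})$. The bias is large only when the pull count has recently grown by a large factor. The first lemma shows that this cannot happen often.

**Lemma 1** (total bias). *Fix any sequence of pulls, $a>0$ and $L\ge0$. Let $\mathcal T$ be a set of $m\ge1$ times at which $a\le N_i(t)\le ae^L$. Then*
$$\sum_{t\in\mathcal T}B_i(t)\le m\,\psi_i(L/m)+2m\,\psi_i(1/m).$$

The second lemma is a converse. An arm can outgrow its Euler–Lotka rate only through pulls that its raw rate does not justify.

**Lemma 2** (speed limit). *Fix any algorithm, an arm $i$ and $\delta\in(0,1]$. Put $n_\delta=\lceil6\delta^{-2}\log T\rceil$. Let $\xi_\delta$ be the event that $\hat\mu_i(t)\le\bar\mu_i(t)+\delta/2$ for all $t\le T$ with $N_i(t)\ge n_\delta$. Then $\mathbb P(\xi_\delta)\ge1-1/T$.*

*Given $\lambda_0\ge\lambda_1\ge\dots\ge0$, call a pull of arm $i$ in round $s+1$* unearned *if $N_i(s)=0$ or $\hat\mu_i(s)\le\mu_i-\psi_i(\lambda_s)+\delta$. Let $U(t)$ count the unearned pulls up to round $t$. On $\xi_\delta$, for every such sequence and every $t\le T$,*
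$$N_i(t)\le\big(U(t)+n_\delta\big)\,e^{\lambda_1+\dots+\lambda_t}.$$

Both lemmas are proved in Appendix A.

## 5 Analysis of the uncorrected algorithms

We start with a problem-dependent bound. The proofs for this section are in Appendices B to D.

**Theorem 1.** *Consider any instance, and let $\Delta$ be its smallest positive gap. For every $\lambda\in(0,1/e]$ with $\psi(\lambda)\le\Delta/8$, UCB satisfies*
$$\overline R_T\le\sum_{i:\Delta_i>0}\frac{100\log T}{\Delta_i}+\frac{6\,\psi(\lambda)}{\lambda}\log\frac1\lambda+K+3 .$$

Such a $\lambda$ always exists, so the regret is logarithmic on every instance. The delay term does not involve $T$, $K$ or the delays of the suboptimal arms.

Under Assumption 1 with $\alpha<1$, (1) bounds this term by $O_\alpha(\Delta^{1-1/\alpha}\log(2/\Delta))$. For $\alpha<1/2$, `PatientBandits` pays $\sum_i\Delta_i^{1-1/\alpha}$ and must be told $\alpha$. UCB uses only counts and sums, so the theorem also applies in the reward-dependent model of Lancewicki et al. (2021). Their delay term can be of order $\Delta^{-1/\alpha}\log K$ for the same tails.

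We turn to problem-independent bounds.

**Theorem 2.** *There is a universal constant $\kappa$ such that, on every instance,*
$$\begin{aligned}\text{UCB:}\quad&\overline R_T\le3T\psi\Big(\frac{\log T}T\Big)+10\sqrt{KT\log T}+K+3,\\ \text{TS:}\quad&\overline R_T\le3T\psi\Big(\frac{\log T}T\Big)+\kappa\sqrt{KT\log T}+\kappa\sqrt{T\log^3T}.\end{aligned}$$
*Conversely, let $\eta\in(0,1/2)$ and $T\ge T_0(\eta)$. Let $P$ be any law with $T\psi(\log T/T)\ge T^{1/2+\eta}$. There is a two-armed instance, whose best arm has law $P$, on which both algorithms have regret at least $\frac\eta4T\psi(\log T/T)$.*

By (1), the regret of UCB under Assumption 1 is $O(\sqrt{KT\log T}+T^{1-\alpha}\log^\alpha T)$ for all $\alpha\le1/2$ at once. It is $O(\sqrt{KT\log T})$ for all $\alpha\ge1/2$.

**The order in which arms take the lead.** The two lemmas are sharp enough to describe a whole run. Fix $K$, and give each arm a law for a pair $(C,Z)\in[0,1]\times[0,\infty)$, with means $\mu_1>\dots>\mu_K>0$. Arm $K$ has $Z=0$, and the other arms have $Z>0$ almost surely. The delays are $D=\lceil dZ\rceil$ for a large scale $d$.

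For $0<y<\mu_i$, let $v_i(y)>0$ be the solution of $\mathbb E_i[Ce^{-vZ}]=y$. Put $v_i(y)=0$ for $y\ge\mu_i$. Consider the following race.

- At time $0$, arm $K$ leads and the other arms are at position $0$.
- While arm $j$ leads, each arm $i<j$ advances at speed $v_i(\mu_j)$.
- When some of these arms reach position $1$, the best of them becomes the leader.

Let $\ell(u)$ be the mean of the leader at time $u$.

**Theorem 3.** *Fix $s>0$ and let $T=\lfloor s\,d\log d\rfloor$. As $d\to\infty$, UCB satisfies*
$$\frac{\overline R_T}{d\log d}\longrightarrow\int_0^s\big(\mu_1-\ell(u)\big)\,du .$$

For example, take two arms and give the better one the fixed delay $d$. It takes the lead after $(1+o(1))\,d\log d/\log(\mu_1/\mu_2)$ rounds.

## 6 Adaptation to $\alpha$

In this section $\alpha\in(0,1/2)$ is fixed, $T\to\infty$, and $K$ may depend on $T$. We write $f\sim g$ when $f/g\to1$. The proofs are in Appendix E.

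### 6.1 Exact regret when $\alpha$ is ignored or misspecified

**Theorem 4.** *Fix $\beta\in(\alpha,1/2]$ and let $2\le K\le T^{1-\alpha/\beta}/\log T$. Let $\pi$ be* `PatientBandits` *with input $\beta$. If $\beta=1/2$, $\pi$ may also be UCB or TS. Then*
$$W_\alpha(\pi)\sim\Gamma(1-\alpha)\,\Big(\big(1-\tfrac\alpha\beta\big)\log T\Big)^{\alpha}\,T^{1-\alpha}.$$

An input that is too large thus leaves the regret within a factor of order $\log^\alpha T$ of the lower bound $T^{1-\alpha}/8$, uniformly over this range of $K$. An input that is too small is much more harmful.

**Proposition 1.** *If $T\ge4(K-1)$, then* `PatientBandits` *with input $\beta\le1/2$ has*
$$W_\infty\ge\tfrac14(1-2^{-\beta})(K-1)^\beta T^{1-\beta}.$$

In particular, `PatientBandits` pays the factor $K^\alpha$ even with the correct input. Its worst-case regret exceeds that of plain UCB when $\log T\ll K\le T^{1-2\alpha}/\log T$.

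### 6.2 The optimal trade-off among monotone index policies

Could a different index remove the logarithm? Call $\pi$ a *monotone index policy* if
$$\theta_i(t)=J_i\big(t,N_i(t),\hat\mu_i(t)\big),$$
where each $J_i$ is nonincreasing in the count and nondecreasing in the raw rate. The functions $J_i$ are otherwise arbitrary. They may depend on $K$, $T$, $\alpha$ and an independent random seed. The class contains every $\mathrm{UCB}(c,\beta)$, KL-UCB (Garivier and Cappé, 2011) and MOSS (Audibert and Bubeck, 2009).

**Theorem 5.** *Let $44\sqrt{KT\log T}\le Q\le T^{1-\alpha}$, and suppose that $KT^{1-\alpha}/Q\to\infty$. Then*
$$\inf\big\{W_\alpha(\pi):\ \pi\text{ monotone},\ W_\infty(\pi)\le Q\big\}\ \sim\ \Gamma(1-\alpha)\,T^{1-\alpha}\log^\alpha\frac{KT^{1-\alpha}}Q .$$
*The infimum is attained asymptotically by $\mathrm{UCB}(Q/(4K),1)$, which does not depend on $\alpha$.*

The optimal policy adds $Q/(4K)$ fictitious conversions to every arm. Bonuses proportional to $1/N$ were used by Simchi-Levi et al. (2022) for another purpose, to control the tail of the regret.

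Take $K$ fixed and $Q=44\sqrt{KT\log T}$. The optimal value is then asymptotically $\Gamma(1-\alpha)((\frac12-\alpha)\log T)^\alpha T^{1-\alpha}$. So UCB is worse than the best such policy by exactly the factor $2^\alpha$. At the other end of the trade-off, we may drop the constraint altogether.

**Corollary 1.** *If $K\to\infty$ and $44\sqrt{KT\log T}\le T^{1-\alpha}$, then*
$$\inf_{\pi\ \mathrm{monotone}}W_\alpha(\pi)\sim\Gamma(1-\alpha)\,(\log K)^\alpha\,T^{1-\alpha}.$$

## 7 Discussion

**Comparison with bias correction.** A bonus that guards against the largest possible bias is paid on every arm. Uncorrected UCB does lose optimism, but the loss repairs itself: when the best arm is neglected, its pending rewards arrive and its index rises. This requires that late conversions are eventually counted. The linear regret in the experiments of Manegueu et al. is that of an algorithm with a fixed waiting window, so it does not conflict with our results.

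**Scope of the lower bounds.** The impossibility result for adaptation in Manegueu et al. (their Theorem 5) concerns algorithms with worst-case regret below $T^{1-\alpha}/8$. By their Theorem 4, there are no such algorithms. Our Theorem 5 gives a price of adaptation for a class that contains the standard optimistic algorithms. It makes no claim about algorithms outside this class, such as those that use the ages of individual pulls.

**Finite horizons.** Theorems 1 and 2 are non-asymptotic. The error terms in Theorems 3 to 5 vanish only at logarithmic speed, so their constants should not be read as predictions for short horizons.

## 8 Conclusion

Ignoring arm-dependent delays has a cost that can be computed exactly. A slow arm gains pulls at its Euler–Lotka rate, and the regret is what is lost before it takes the lead. Under polynomial tails, this puts UCB and Thompson sampling within a factor of order $\log^\alpha T$ of the lower bound for all algorithms. No monotone index policy avoids that factor while keeping regret of order $\sqrt{KT\log T}$ without delays. We have not treated Thompson sampling with Beta posteriors.

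## References

- S. Agrawal and N. Goyal. Further optimal regret bounds for Thompson sampling. AISTATS, 2013.
- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.
- P. Auer, N. Cesa-Bianchi and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 2002.
- G. Chaslot, M. Winands and H. J. van den Herik. Parallel Monte-Carlo tree search. Computers and Games, 2008.
- W. Feller. On the integral equation of renewal theory. *Annals of Mathematical Statistics*, 1941.
- A. Garivier and O. Cappé. The KL-UCB algorithm for bounded stochastic bandits and beyond. COLT, 2011.
- M. Gigli and F. Stella. Bootstrap your conversions: Thompson sampling for partially observable delayed rewards. UAI, 2024.
- Z. Han. Regret without optimal-arm feedback under reward-dependent delays. arXiv:2611.11494, 2026.
- P. Joulani, A. György and C. Szepesvári. Online learning under delayed feedback. ICML, 2013.
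- T. Lancewicki, S. Segal, T. Koren and Y. Mansour. Stochastic multi-armed bandits with unrestricted delay distributions. ICML, 2021.
- A. G. Manegueu, C. Vernade, A. Carpentier and M. Valko. Stochastic bandits with arm-dependent delays. ICML, 2020. arXiv:2006.10459.
- O. Schlisselberg, M. Zhang and Y. Mansour. Near-optimal stochastic linear bandits with delay. arXiv:2606.16656, 2026.
- D. Simchi-Levi, Z. Zheng and F. Zhu. A simple and optimal policy design with safety against heavy-tailed risk for stochastic bandits. arXiv:2206.02969, 2022.
- D. van der Hoeven and N. Cesa-Bianchi. Nonstochastic bandits and experts with arm-dependent delays. AISTATS, 2022.
- A. Verma, Z. Dai and B. K. H. Low. Bayesian optimization under stochastic delayed feedback. ICML, 2022.
- C. Vernade, O. Cappé and V. Perchet. Stochastic bandit models for delayed conversions. UAI, 2017.
- H. Wu and S. Wager. Thompson sampling with unrestricted delays. arXiv:2202.12431, 2022.

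## Appendix A. Proof of Lemmas 1 and 2

**Step 1: concentration.** We use a martingale argument, as do Manegueu et al. Fix $i$ and $t$, and work in the filtration that reveals $(C_s,D_s)$ in round $s$. The terms
$$\mathbf 1\{I_s=i\}\big(C_s\mathbf 1\{D_s\le t-s\}-\mathbb E_i[C\mathbf 1\{D\le t-s\}]\big),\qquad s\le t,$$
are martingale differences. Their sum is $S=N_i(t)(\hat\mu_i(t)-\bar\mu_i(t))$. By Hoeffding's lemma, $\mathbb E\exp(\eta S-\eta^2N_i(t)/8)\le1$ for every real $\eta$. Taking $\eta=\pm4x/n$ gives, for either sign,
$$\mathbb P\big(N_i(t)\le n,\ \pm S\ge x\big)\le e^{-2x^2/n}. \tag{3}$$

Call a time $t\ge K$ *good* if $|\hat\mu_i(t)-\bar\mu_i(t)|\le\sqrt{3\log t/(2N_i(t))}$ for all $i$. By (3) and a union bound over $i$ and the value of $N_i(t)$, this fails with probability at most $2K/t^2$. The expected number of times that are not good is therefore at most $3$.

**Step 2: proof of Lemma 1.** Let $f(t)=\log\big(a\vee(N_i(t)\wedge ae^L)\big)$. This function is nondecreasing, and its total increase is at most $L$. Fix an integer $d\ge0$. Each increment of $f$ is counted at most $d$ times in the sum below, so
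$$\sum_{t\in\mathcal T}\big(f(t)-f(t-d)\big)\le dL .$$
At most $d$ times satisfy $N_i(t-d)<a\le N_i(t)$. At every other time in $\mathcal T$, we have $N_i(t-d)/N_i(t)=e^{-(f(t)-f(t-d))}$. By concavity of $1-e^{-u}$,
$$\sum_{t\in\mathcal T}\Big(1-\frac{N_i(t-d)}{N_i(t)}\Big)\le(d\wedge m)+m\big(1-e^{-dL/m}\big).$$
Use $d\wedge m\le2m(1-e^{-d/m})$, set $d=D$, multiply by $C$ and apply $\mathbb E_i$. ∎

**Step 3: proof of Lemma 2.** By (3) and a union bound, $\mathbb P(\xi_\delta^c)\le T^2e^{-n_\delta\delta^2/2}\le1/T$.

Write $N=N_i$ and $V(t)=(U(t)+n_\delta)e^{\lambda_1+\dots+\lambda_t}$. The function $V$ is nondecreasing and $N(0)\le V(0)$. Assume that $N\le V$ up to time $t$. The bound at $t+1$ is immediate if arm $i$ is not pulled or if $N(t)<n_\delta$. It is also immediate after an unearned pull, since $V$ then grows by at least one.

In the remaining case, put $\rho=\mu_i-\psi_i(\lambda_t)=\mathbb E_i[Ce^{-\lambda_tD}]\in[0,1]$. The pull is earned, so $\bar\mu_i(t)>\rho+\delta/2$ on $\xi_\delta$. Since $\delta N(t)/2\ge1$,
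$$\mathbb E_i[C\,N(t-D)]=N(t)\bar\mu_i(t)>\rho\,(N(t)+1).$$
The rates are nonincreasing, so the induction hypothesis gives $N(t-d)\le V(t)e^{-\lambda_td}$ for all $d\ge0$. The left side is therefore at most $\rho V(t)$. Hence $N(t)+1<V(t)\le V(t+1)$. ∎

## Appendix B. Proof of Theorem 1 and of the upper bounds in Theorem 2

Sums over $t$ run from $K$ to $T-1$, and $I$ stands for $I_{t+1}$. Put
$$g(n)=\tfrac17n^{-1/2}+c\,n^{-\beta},\qquad Y_t=\big(B_\star(t)-g(N_\star(t))\big)_+,$$
with $c=0$ for TS.

**Step 1: optimistic indices.** Let $t$ be good. Since $(\sqrt2-\sqrt{3/2})\sqrt{\log2}\ge1/7$, we have
$$\theta_\star(t)\ge\mu_\star-B_\star(t)+g(N_\star(t)).$$
We also have $\theta_I(t)\ge\theta_\star(t)$, $\bar\mu_I(t)\le\mu_I$ and $\sqrt{3/2}+\sqrt{10}\le5$. Hence
$$\Delta_I\le Y_t+5\sqrt{\frac{\log T}{N_I(t)}}+c\,N_I(t)^{-\beta}. \tag{4}$$
For $\beta\le1/2$, $\sum_tN_I(t)^{-\beta}\le2\sum_iN_i(T)^{1-\beta}\le2K^\beta T^{1-\beta}$. So in that case
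$$\overline R_T\le\mathbb E\sum_tY_t+10\sqrt{KT\log T}+2cK^\beta T^{1-\beta}+K+3. \tag{5}$$

For $\beta=1$, fix $\varepsilon\in(0,1)$. The pulls with $1\le N_I(t)<c/(\varepsilon\Delta_I)$ cost at most $Kc/\varepsilon$ in total. For the other suboptimal pulls, the last term of (4) is at most $\varepsilon\Delta_I$. Hence
$$\overline R_T\le\frac{\mathbb E\sum_tY_t+10\sqrt{KT\log T}}{1-\varepsilon}+\frac{Kc}\varepsilon+K+3. \tag{6}$$

**Step 2: Thompson sampling.** Let $M_t=\max_i\theta_i(t)$ and $y_t=\bar\mu_\star(t)+g(N_\star(t))$. Then
$$\Delta_I\le Y_t+(y_t-M_t)_++(M_t-\mu_I).$$
Except at an expected number of at most $4$ times, $t$ is good and $|G_{i,t}|\le\sqrt{6\log T}$ for all $i$. At such a time, $M_t-\mu_I\le5\sqrt{\log T/N_I(t)}$. Comparing $y_t$ with $\theta_\star(t)$ also gives
$$(y_t-M_t)_+\le w_t\,\mathbf 1\Big\{\max_{i\ne\star}\theta_i(t)<y_t\Big\},\qquad w_t=5\sqrt{\frac{\log T}{N_\star(t)}}.$$

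Condition on the first $t$ rounds, including their hidden outcomes. Let $q_t$ be the conditional probability of the event in this indicator, and let $p_t$ be that of $\{\theta_\star(t)\ge y_t\}$. As in Agrawal and Goyal (2013), arm $\star$ is pulled with conditional probability at least $p_tq_t$. Therefore
$$\mathbb E\sum_tw_t^2p_tq_t\le\mathbb E\sum_tw_t^2\,\mathbf 1\{I=\star\}\le25\log T\,(1+\log T).$$

Next, $p_t=1-\Phi(\frac17+X_t)$, where $\Phi$ is the Gaussian distribution function and $X_t=\sqrt{N_\star(t)}\,(\bar\mu_\star(t)-\hat\mu_\star(t))$. So $1/p_t\le\kappa_0\exp(\frac34(X_t)_+^2)$ for a universal constant $\kappa_0$. Applying (3) on each range $2^k\le N_\star(t)<2^{k+1}$ gives $\mathbb P(X_t>x)\le(1+\log_2T)e^{-x^2}$ for $x>0$. Hence $\mathbb E[1/p_t]=O(\log T)$.

By the Cauchy–Schwarz inequality,
$$\mathbb E\sum_tw_tq_t\le\Big(\mathbb E\sum_tw_t^2p_tq_t\Big)^{1/2}\Big(\sum_t\mathbb E\frac1{p_t}\Big)^{1/2}=O\Big(\sqrt{T\log^3T}\Big).$$
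So TS satisfies
$$\overline R_T\le\mathbb E\sum_tY_t+\kappa\sqrt{KT\log T}+\kappa\sqrt{T\log^3T}. \tag{7}$$

**Step 3: upper bounds in Theorem 2.** Apply Lemma 1 with $a=1$ and $L=\log T\ge1$. It gives $\sum_tY_t\le\sum_tB_\star(t)\le3T\psi(\log T/T)$. Insert this in (5) with $c=0$, and in (7). ∎

**Step 4: proof of Theorem 1.** The pulls with $1\le N_I(t)<100\log T/\Delta_I^2$ account for the first term. Let $\mathcal T$ be the set of the other good times with $\Delta_I>0$, and suppose that $m=|\mathcal T|\ge1$. On $\mathcal T$, (4) gives $\Delta\le\Delta_I\le2B_\star(t)$.

By (2), $\psi(1/N_\star(t))\ge\Delta/4>\psi(\lambda)$ on $\mathcal T$, so $N_\star(t)<1/\lambda$ there. Lemma 1 with $a=1$ and $L=\log(1/\lambda)\ge1$ yields
$$m\Delta/2\le\sum_{t\in\mathcal T}B_\star(t)\le3m\,\psi(L/m).$$
Thus $\psi(L/m)\ge\Delta/6>\psi(\lambda)$, and so $L/m>\lambda$. It follows that $m\psi(L/m)\le L\psi(\lambda)/\lambda$. The regret on $\mathcal T$ is therefore at most $6L\psi(\lambda)/\lambda$. The initialization and the times that are not good add at most $K+3$. ∎

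## Appendix C. Hard instances and the lower bound in Theorem 2

**Step 1: the instances.** Let $P$ be a law with mean reward $\mu$ and discounting loss $\psi$. Take $\lambda>0$ and $0<\delta<\psi(\lambda)/2$. Put
$$x=\mu-\psi(\lambda)+\delta,\qquad y=x+\delta<\mu .$$
For $i<K$, the instance $\mathcal H_i$ gives arm $i$ the law $P$. Arm $K$ pays the constant $y$, and every remaining arm pays the constant $x$. Only arm $i$ is delayed.

Apply Lemma 2 with $\lambda_t\equiv\lambda$, and write $U=U(T)$. A pull of arm $i$ is unearned if it is the first one or if $\hat\mu_i\le x$. Every other arm has gap at least $\psi(\lambda)-2\delta$, so on $\mathcal H_i$
$$\overline R_T\ge\big(\psi(\lambda)-2\delta\big)\Big(T-1-(\mathbb EU+n_\delta)e^{\lambda T}\Big). \tag{8}$$
We now bound $\mathbb EU$ for each type of policy. None of the bounds depends on $\lambda$.

**Step 2: optimistic indices.** The index of arm $K$ is at least $y$. An unearned pull other than the first thus requires $\sqrt{10\log T/N_i}+cN_i^{-\beta}\ge\delta$. Hence
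$$U\le1+40\,\delta^{-2}\log T+(2c/\delta)^{1/\beta}. \tag{9}$$

**Step 3: Thompson sampling.** Let $n'=\lceil24\delta^{-2}\log T\rceil$. For $n\ge n'$, a standard Gaussian exceeds $\delta\sqrt n/2$ with probability at most $T^{-3}$. At most $n'$ pulls of arm $i$ are made with $N_i<n'$. Consider now a time with $N_i\ge n'$ and $\hat\mu_i\le x$, and condition on the past.

If $N_K\ge n'$, arm $i$ is pulled with probability at most $2T^{-3}$. If $N_K<n'$, let $q$ be the probability that all arms other than $i$ and $K$ have index below $y$. Arm $i$ is then pulled with probability at most $q+T^{-3}$. Arm $K$ is pulled with probability at least $\frac12(1-T^{-3})q\ge q/3$. At most $n'$ pulls of arm $K$ are made with $N_K<n'$. Summing over time,
$$\mathbb EU\le4n'+1\le101\,\delta^{-2}\log T. \tag{10}$$

**Step 4: monotone index policies.** We show that for some $i<K$,
$$\mathbb EU\le\frac{2\,W_\infty(\pi)}{(K-1)\,\delta}. \tag{11}$$
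Let $\mathcal H_0$ be the undelayed instance in which arm $K$ pays $y$ and all other arms pay $x$. Write $N_j^0$ for the pull counts on $\mathcal H_0$. Since $\delta\sum_{j<K}\mathbb EN_j^0(T)\le W_\infty(\pi)$, some $i<K$ has $\mathbb EN_i^0(T)\le W_\infty(\pi)/((K-1)\delta)$. Run $\pi$ on $\mathcal H_i$ and on $\mathcal H_0$ with the same seed. It suffices to prove that $U\le2N_i^0(T)$.

Call an unearned pull *late* if it is made when $N_i(t)\ge N_i^0(T)$. At most $N_i^0(T)$ unearned pulls are not late. Define
$$A(t)=\#\{\text{late pulls up to round }t\}+\sum_{j\ne i}\big(N_j(t)-N_j^0(t)\big)_+ .$$
We have $A(K)=0$, and $A$ grows by at most one in each round.

Consider a round in which arm $j$ is pulled on $\mathcal H_i$ and an arm $k\ne i$ is pulled on $\mathcal H_0$. We claim that $A$ does not grow. This is clear if $j=k$. Suppose that $j\neq k$ and that the pull of $j$ raises $A$. Then either $j\ne i$ and $N_j\ge N_j^0$, or the pull is late. In both cases, monotonicity shows that the index of $j$ is no larger on $\mathcal H_i$ than on $\mathcal H_0$.

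If we had $N_k\le N_k^0$, the index of $k$ would be no smaller on $\mathcal H_i$ than on $\mathcal H_0$. Arm $k$ would then be preferred to $j$ in both runs, which is false. So $N_k>N_k^0$, and the pull of $k$ on $\mathcal H_0$ lowers $A$ by one. This proves the claim.

Hence $A$ grows only in rounds in which arm $i$ is pulled on $\mathcal H_0$. So $A(T)\le N_i^0(T)$, and (11) follows.

**Step 5: lower bound in Theorem 2.** Take $K=2$, $\lambda=\eta\log T/T$ and $\delta=\psi(\lambda)/4$. By concavity,
$$\psi(\lambda)\ge\eta\,\psi(\log T/T)\ge\eta\, T^{\eta-1/2}.$$
By (9) with $c=0$, or by (10), $(\mathbb EU+n_\delta)e^{\lambda T}=O(\eta^{-2}T^{1-\eta}\log T)$. For $T\ge T_0(\eta)$, the second factor of (8) is therefore at least $T/2$. The first factor equals $\psi(\lambda)/2$. ∎

## Appendix D. Proof of Theorem 3

Put $H=d\log d$, $n_+=\lceil d\sqrt{\log d}\rceil$ and $t_0=\lceil\log d\rceil$. With probability $1-o(1)$, all times in $[t_0,T]$ are good. For large $d$, this event implies $\xi_\delta$ for every arm and every $\delta\in(0,1]$. Indeed, $n_\delta\ge t_0$ and $\sqrt{3\log T/(2n_\delta)}\le\delta/2$.

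The ratio $H^{-1}\sum_{t\le T}\Delta_{I_t}$ is bounded by $s$. It therefore suffices to prove its convergence along any sequence of trajectories in these events.

For $i<K$, let $\sigma_i$ be the first time $t\le T$ with $N_i(t)=n_+$, or $\infty$ if there is none. By passing to a subsequence, we may assume that $\sigma_i/H\to s_i\in[0,s]\cup\{\infty\}$. Define
$$\ell_d(t)=\max\big(\{\mu_K\}\cup\{\mu_i:\sigma_i\le t\}\big),\qquad\tilde\ell(u)=\max\big(\{\mu_K\}\cup\{\mu_i:s_i\le u\}\big),$$
and let $F_i(u)=\int_0^uv_i(\tilde\ell(w))\,dw$.

**Step 1: the leader is almost always played.** By (2), an arm with $N_i(t)\ge n_+$ has $B_i(t)\le\mathbb E_i[1\wedge(D/n_+)]=o(1)$. Its index is thus $\mu_i+o(1)$, uniformly in $t$. The index of arm $K$ is at least $\mu_K$ at good times. So the largest index satisfies
$$M_t\ge\ell_d(t)-o(1)\qquad\text{for all }t\ge t_0 .$$

At all but $Kn_+=o(H)$ times, the pulled arm $I$ has $N_I(t)\ge n_+$. Call these times *regular*. At a regular time, $\mu_I\le\ell_d(t)$ and $M_t=\mu_I+o(1)$. The means are distinct, so for large $d$ we have $\mu_I=\ell_d(t)$ and $M_t=\ell_d(t)+o(1)$.

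The normalized regret therefore converges to $\int_0^s(\mu_1-\tilde\ell)$. It remains to show that $\tilde\ell=\ell$ on $[0,s)$.

**Step 2: $F_i(u)\le1$ for $u\le s\wedge s_i$.** Let $J\subset(0,u)$ be a compact interval of positive length, in a neighborhood of which $\tilde\ell$ equals a constant $y<\mu_i$. The interval $HJ$ contains $m\sim|J|H$ regular times. At each of them, $\mu_i-B_i(t)\le\theta_i(t)\le y+o(1)$. Let $L_J$ be the increase of $\log N_i$ over $HJ$. Lemma 1 gives
$$\mu_i-y-o(1)\le\psi_i(L_J/m)+2\psi_i(1/m).$$

For each $v\ge0$, $\psi_i(v/d)$ converges to $\mathbb E_i[C(1-e^{-vZ})]$. This limit is continuous and strictly increasing in $v$, and it vanishes at $0$. Hence $\psi_i(1/m)\to0$ and $\liminf dL_J/m\ge v_i(y)$. In other words, $\liminf L_J/\log d\ge|J|\,v_i(y)$.

Over finitely many disjoint such intervals, $\sum_JL_J\le\log n_+\sim\log d$. Letting the intervals exhaust the part of $(0,u)$ where $\tilde\ell<\mu_i$ proves the claim.

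**Step 3: $F_i(s_i)\ge1$ if $s_i\le s$.** Fix $\eta>0$, and apply Lemma 2 with the nonincreasing rates $\lambda_t=(v_i(\ell_d(t))+\eta)/d$. The function $\ell_d$ takes at most $K$ values, and $Z>0$. So there is a $\delta\in(0,1]$, independent of $d$, such that
$$\mu_i-\psi_i(\lambda_t)\le\mathbb E_i\big[Ce^{-(v_i(\ell_d(t))+\eta)Z}\big]\le\ell_d(t)-3\delta .$$
By Step 1, an unearned pull at a time $t\ge t_0$ requires $\sqrt{a_t/N_i(t)}\ge\delta$ when $d$ is large. Thus $U(T)+n_\delta=O(\log d)$. Lemma 2 at time $\sigma_i$ gives
$$\log n_+\le O(\log\log d)+\sum_{t=1}^{\sigma_i}\lambda_t .$$
Dividing by $\log d$ and passing to the limit gives $1\le F_i(s_i)+\eta s$. Now let $\eta\to0$.

**Step 4: conclusion.** By Step 3, every $s_i$ is positive, so $\tilde\ell(0)=\mu_K=\ell(0)$. Suppose that $\tilde\ell=\ell$ up to and including the time at which arm $j>1$ takes the lead in the race. Let $u$ be the time of the next change of leader.

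As long as $\tilde\ell$ stays at $\mu_j$, $F_i$ is the position of arm $i<j$ in the race. By Step 3, $\tilde\ell$ cannot jump before $u$. If $u<s$, it must jump at $u$, since otherwise some $F_i$ would exceed $1$ before $s\wedge s_i$, contradicting Step 2.

By Step 3, it jumps to the mean of an arm at position $1$. This arm is the best one at that position. Indeed, a better one would keep a positive speed just after $u$, again contradicting Step 2. So $\tilde\ell(u)=\ell(u)$, and induction completes the proof. ∎

## Appendix E. Proof of Theorems 4 and 5, Corollary 1 and Proposition 1

Write $\Gamma=\Gamma(1-\alpha)$, and note that $1<\Gamma<2$.

**Step 1: a sharp upper bound.** Suppose that Assumption 1 holds. Suppose also that, for some $n_0\in[1,T]$ and $\gamma>0$,
$$g(n)\ge\tfrac17T^{-\alpha}(n_0/n)^\gamma\qquad\text{for all }n\le n_0 .$$
We claim that, on every trajectory,
$$\sum_tY_t\le\Gamma\,T^{1-\alpha}\log^\alpha(T/n_0)+O_{\alpha,\gamma}(T^{1-\alpha}). \tag{12}$$

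For the times with $N_\star(t)\ge n_0$, apply Lemma 1 with $a=n_0$ and $L=\log(T/n_0)$. By (1), they contribute at most
$$T\psi(L/T)+2T\psi(1/T)\le\Gamma L^\alpha T^{1-\alpha}+L+4T^{1-\alpha}+2 .$$

For $k\ge0$, let $\mathcal T_k$ be the set of times with $Y_t>0$ and $n_0e^{-k-1}\le N_\star(t)<n_0e^{-k}$. Let $m=|\mathcal T_k|$, and suppose that $m\ge1$. On $\mathcal T_k$ we have $B_\star(t)\ge\frac17T^{-\alpha}e^{\gamma k}$. Lemma 1 with $L=1$ and (1) give
$$\tfrac17mT^{-\alpha}e^{\gamma k}\le\sum_{t\in\mathcal T_k}B_\star(t)\le3m\psi(1/m)\le9m^{1-\alpha}.$$
Hence $m\le63^{1/\alpha}Te^{-\gamma k/\alpha}$. So $\mathcal T_k$ contributes $O_\alpha(T^{1-\alpha}e^{-\gamma k(1-\alpha)/\alpha})$. Summing over $k$ proves (12).

**Step 2: a sharp lower bound.** In Appendix C, take $\delta=T^{-\alpha}$. Let $P$ have $C\equiv1$ and $P(D>m)=1\wedge m^{-\alpha}$ for integers $m\ge0$. The instances $\mathcal H_i$ then satisfy Assumption 1. Since $P(D>u)\ge1\wedge u^{-\alpha}$ for real $u>0$,
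$$\psi(\lambda)\ge\Gamma\lambda^\alpha-\lambda\int_0^1(u^{-\alpha}-1)\,du\ge\Gamma\lambda^\alpha-\lambda .$$

Let $\nu\ge1$ be an upper bound on $\mathbb EU+n_\delta$ obtained from (9), (10) or (11). Suppose that $\Lambda=\log(T/\nu)\to\infty$, and choose $\lambda=(\Lambda-\log\Lambda)/T$. For large $T$ we have $\lambda\le T^{-\alpha}$ and $\psi(\lambda)>2\delta$. Then (8) gives
$$W_\alpha(\pi)\ge T^{-\alpha}\big(\Gamma(\Lambda-\log\Lambda)^\alpha-3\big)\Big(T-1-\frac T\Lambda\Big)\sim\Gamma\,T^{1-\alpha}\log^\alpha\frac T\nu . \tag{13}$$
Here $\Gamma$ is the constant defined above, multiplying $(\Lambda-\log\Lambda)^\alpha$.

**Step 3: proof of Theorem 4.** For all the policies in the statement, $g(n)\ge n^{-\beta}/7$. So (12) holds with $\gamma=\beta$ and $n_0=T^{\alpha/\beta}$. The condition on $K$ makes the other terms of (5) and (7) of order at most $T^{1-\alpha}$. This proves the upper bound.

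For the lower bound, (9) and (10) allow $\nu=\kappa_\beta T^{\alpha/\beta}\log T$, with $\kappa_\beta$ depending only on $\beta$. Then $\log(T/\nu)\sim(1-\alpha/\beta)\log T$, and (13) concludes. ∎

**Step 4: proof of Theorem 5.** Put $\Lambda_0=\log(KT^{1-\alpha}/Q)$ and $c=Q/(4K)$. The policy $\mathrm{UCB}(c,1)$ is monotone. Without delays, $Y_t=0$. Since $K+3\le2\sqrt{KT\log T}$, (6) with $\varepsilon=1/2$ gives
$$W_\infty\le22\sqrt{KT\log T}+2Kc\le Q .$$

With delays, apply (12) with $\gamma=1$ and $n_0=cT^\alpha\in[1,T]$. Here $\log(T/n_0)=\Lambda_0+\log4$. Insert this in (6) with $\varepsilon=\Lambda_0^{-\alpha/2}$. Both $\sqrt{KT\log T}$ and $Kc$ are at most $T^{1-\alpha}$, so
$$W_\alpha\le(1+o(1))\,\Gamma\,\Lambda_0^\alpha\,T^{1-\alpha}.$$

Conversely, let $\pi$ be monotone with $W_\infty(\pi)\le Q$. The hypotheses give $K\log T\le Q^2/T\le QT^{-\alpha}$. So $n_\delta\le7T^{2\alpha}\log T\le7QT^\alpha/K$. By (11), we may take $\nu=11QT^\alpha/K$. Then $\log(T/\nu)=\Lambda_0-\log11$, and (13) concludes. ∎

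**Step 5: proof of Corollary 1.** The upper bound is Theorem 5 with $Q=T^{1-\alpha}$. For the lower bound, put $Q'=2(\log K)^\alpha T^{1-\alpha}$. If $W_\infty(\pi)>Q'$, we are done, because $W_\alpha\ge W_\infty$ and $\Gamma<2$. Otherwise, (11) and the bound $n_\delta\le7T/K$ allow $\nu=11Q'T^\alpha/K$. Then $\log(T/\nu)\sim\log K$, and (13) concludes. ∎

**Step 6: proof of Proposition 1.** Put $n=T/(4(K-1))\ge1$ and $\Delta=(1-2^{-\beta})n^{-\beta}$. Let arm $1$ pay $1$ and let the other arms pay $1-\Delta$, without delay. If $N_1(t)\ge T/2\ge2n$ and $N_j(t)\le n$ for some $j\ne1$, then
$$\theta_j(t)-\theta_1(t)\ge-\Delta+2n^{-\beta}-2(2n)^{-\beta}=\Delta>0 .$$
So either $N_1(T)<T/2+1$, or every other arm is pulled more than $n$ times. In both cases there are at least $T/4$ suboptimal pulls. The regret is at least $\Delta T/4$, which implies the claim. ∎
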